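# Mercer's Theorem for Dependent Observations: On Couplings, Null Sets, and Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Steinwart and Scovel showed that a measurable kernel with compactly embedded reproducing kernel Hilbert space equals its Mercer series at almost every pair of independent observations, although the two may differ on the entire diagonal. We ask how dependent the observations may be before the representation fails for some kernel. On arbitrary domains, polynomial decay of the canonical correlations is sufficient, and no slower decay is. For ergodic Markov chains on Polish spaces, we give a necessary and sufficient condition for the spectra of Gram matrices to converge to the Mercer eigenvalues for every bounded measurable kernel. For product laws, the same condition characterizes the exact representation. In particular, a jointly Gaussian pair satisfies Mercer's theorem for all such kernels if and only if its maximal correlation is below one. Under the continuum hypothesis this fails on general domains, where we determine the correct condition for product laws.

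**Keywords** Reproducing kernel Hilbert spaces · Mercer's theorem · Gram matrices · Markov chains · Gaussian measures

**Mathematics Subject Classification** 46E22 · 47B34 · 60J05 · 60G15 · 28A05

## 1 Introduction

Kernel methods see their data through a Gram matrix, while their analysis is usually phrased in terms of the spectrum of an integral operator. Mercer's theorem connects the two descriptions. This work investigates how much dependence in the data the connection tolerates.

To explain the issue, let $\nu$ be a probability measure on a measurable space $X$. Let $k$ be a measurable kernel whose reproducing kernel Hilbert space (RKHS) is compactly embedded into $L_2(\nu)$. We call such kernels *admissible*; every bounded measurable kernel is an example. Let $\mu_i$ be the nonzero eigenvalues of the integral operator, and let $e_i$ be the canonical representatives of its orthonormal eigenfunctions in the RKHS. Steinwart and Scovel [15, Sect. 3] proved that

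$$k_\nu(x,y):=\sum_i\mu_ie_i(x)e_i(y)$$

converges everywhere and is a kernel with separable RKHS. Moreover, $k^\perp:=k-k_\nu$ is a kernel that vanishes $\nu\otimes\nu$-almost everywhere. For independent observations $\xi,\xi'$ with law $\nu$, we therefore have

$$k(\xi,\xi')=\sum_i\mu_ie_i(\xi)e_i(\xi')\qquad\text{almost surely.}\tag{1}$$

For $\xi=\xi'$, on the other hand, (1) can fail with probability one [15, Example 3.9]. What happens between these extremes? That is, *for which joint laws of $(\xi,\xi')$ does (1) hold for every admissible kernel?*

Let us first review what is known. If the RKHS of $k$ is separable, then (1) holds for all joint laws [15, Corollary 3.2], see also [6] for vector-valued kernels. Without separability, [15] covers exactly the joint laws that have a density with respect to $\nu\otimes\nu$. Later work on nonseparable RKHSs, such as [13], accounts for the diagonal of $k^\perp$ but keeps the samples independent. Convergence of the spectra of Gram matrices was proved for independent samples in [12] and for Harris ergodic Markov chains in [1], in both cases without assuming positive definiteness. The closest result on singular laws that we know is Crum's theorem [5]: a measurable isotropic positive definite function on $\mathbb R^d$, $d\ge2$, is continuous off the origin. This result, however, concerns invariant kernels only.

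Singular joint laws are common. They arise for random walks with fixed step length, and for autoregressions in infinite dimensions they may persist at every time lag. Informally, our results are as follows:

- If the canonical correlations of $(\xi,\xi')$ decay polynomially, then (1) holds on every domain on which the conditional distributions exist. For every slower decay there is a counterexample on the Cantor set.
- For an ergodic stationary Markov chain on a Polish space, the spectra of the Gram matrices converge to $(\mu_i)$ for all bounded measurable kernels if and only if the one-step law is *linkable*. This means, roughly, that finitely many steps can be joined, *not necessarily in a Markovian way*, so that the two endpoints have a joint density.
- If $\xi$ and $\xi'$ are sequences whose coordinate pairs are independent and have symmetric densities, then linkability is equivalent to (1) itself.
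- For jointly Gaussian observations, (1) holds for all admissible kernels if and only if their maximal correlation is below one.
- Under the continuum hypothesis (CH), the last three results fail on general domains. For product laws, the correct condition then requires the steps to be joined in the Markovian way.

For example, let $\xi,\xi'$ be standard Gaussian sequences whose coordinate pairs are independent and Gaussian with correlations $r_j\in(-1,1)$. The argument of [15] yields (1) precisely when $\sum r_j^2<\infty$. We show that (1) holds on $\mathbb R^{\mathbb N}$ precisely when $\sup|r_j|<1$. Under CH, it holds on all subdomains precisely when $\sum|r_j|^p<\infty$ for some finite $p$. For completely arbitrary joint laws, we characterize the asymptotic property but not (1) itself.

Section 2 introduces the basic notions. General domains are treated in Sect. 3, Markov chains in Sect. 4, and product and Gaussian laws in Sect. 5. Section 6 contains the proofs, and an appendix states two results on Polish spaces that they use.

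## 2 Mercer Couplings

In this section, we formalize the question and reduce it to kernels that vanish almost everywhere.

Kernels are real-valued and positive semidefinite, measurability on $X\times X$ refers to the product $\sigma$-algebra, and Polish spaces carry their Borel $\sigma$-algebra. A *transition* is a Markov transition probability $P$ on $X$ that preserves $\nu$. We write

$$\gamma[P](dx,dy):=\nu(dx)P(x,dy),\qquad (PQ)(x,\cdot):=\int Q(y,\cdot)\,P(x,dy).$$

A *coupling* is a measure $\gamma=\gamma[P]$ whose reflection $\gamma^*$ under $(x,y)\mapsto(y,x)$ equals $\gamma[P^*]$ for some transition $P^*$. On a Polish space, every probability measure on $X\times X$ with marginals $\nu$ is a coupling. We call $\gamma$ symmetric if $\gamma=\gamma^*$, and we put

$$\gamma_n:=\gamma[P^n],\qquad\tilde\gamma:=\gamma[P^*P].$$

Thus $\tilde\gamma$ is the law of two conditionally independent successors of a common point. In particular, it is symmetric. Note also that $\gamma[P]\ll\nu\otimes\nu$ implies $\gamma[PQ]\ll\nu\otimes\nu$ for every transition $Q$.

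**Definition 2.1** A coupling $\gamma$ is a *Mercer coupling* if $k=k_\nu$ holds $\gamma$-almost surely for every admissible kernel $k$.

A *null kernel* is a measurable kernel with values in $[0,1]$ that vanishes $\nu\otimes\nu$-almost everywhere.

**Lemma 2.2** (Reduction to null kernels) *A coupling $\gamma$ is Mercer if and only if $\int h\,d\gamma=0$ for every null kernel $h$. In this case, every measurable kernel that vanishes $\nu\otimes\nu$-almost everywhere vanishes $\gamma$-almost everywhere.*

The simplest null kernels come from partitions. A *null relation* is a measurable, symmetric, and transitive set $E\subset X\times X$ with $\nu\otimes\nu(E)=0$. Its indicator is the sum of $\mathbf 1_C\otimes\mathbf 1_C$ over its classes $C$, and hence is a null kernel. Example 3.9 of [15] is the case in which $E$ is the diagonal.

**Lemma 2.3** (Symmetrization and iteration) *A coupling $\gamma$ is Mercer if and only if $\tilde\gamma$ is Mercer. In this case, $\gamma_n$ is Mercer for all $n\ge1$.*

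Let $(\xi_t)$ be the stationary Markov chain with one-step law $\gamma$, and let $K_n$ and $K_n^\nu$ be the Gram matrices of $k$ and $k_\nu$ at $\xi_1,\dots,\xi_n$. By Lemma 2.3, $\gamma$ is Mercer exactly when

$$K_n=K_n^\nu+\operatorname{diag}\big(k^\perp(\xi_t,\xi_t)\big)_{t\le n}\tag{2}$$

holds almost surely for all $n$ and all admissible $k$. In other words, nonseparability then affects only the diagonal, just as for independent samples.

## 3 Mercer Couplings on General Domains

In this section, we determine what the singular values of $P$ can say about the problem. The *canonical correlations* $s_1\ge s_2\ge\cdots$ of $\gamma=\gamma[P]$ are the approximation numbers of $P$ on the mean-zero subspace of $L_2(\nu)$.

**Theorem 3.1** (Polynomial decay is sufficient) *Let $\gamma$ be a coupling on an arbitrary measurable space. If $(\tilde\gamma)_m\ll\nu\otimes\nu$ for some $m\ge1$, then $\gamma$ is Mercer. This is the case whenever $\sum_ns_n^p<\infty$ for some $p<\infty$.*

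*Example 3.2* (Fixed distance) Let $\nu$ be the uniform distribution on the sphere $S^d$, $d\ge2$, and let $\gamma$ be uniform on the pairs at distance $\theta\in(0,\pi)$. After two steps, the cosine of the distance is $\cos^2\theta+\sin^2\theta\cos\varphi$, where the angle $\varphi$ has a density. By rotation invariance, $\tilde\gamma\ll\nu\otimes\nu$. Hence, for *every* such $\theta$, every admissible kernel equals its Mercer series at almost all pairs at distance $\theta$. This is the phenomenon behind Crum's theorem, now without any invariance of the kernel.

Compactness of $P$ is not enough. The next result, whose construction is inspired by Rudin's independent sets of multiplicity [14], shows that Theorem 3.1 identifies the exact threshold.

**Theorem 3.3** (No slower decay is sufficient) *Let $(a_n)\subset(0,1]$ be nonincreasing with $\sum_na_n^p=\infty$ for all $p<\infty$. Then there are a symmetric coupling $\gamma$ of the Haar measure on the Cantor group and a null relation $E$ such that $\gamma(E)=1$ and $s_n\le a_n$ for all $n$.*

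For $k=\mathbf 1_E$, all entries of $K_n$ equal one, while $K_n^\nu=0$. If $a_1<1$, this happens although the chain mixes geometrically in $L_2(\nu)$.

## 4 Gram Matrices of Markov Chains

For many purposes, it is enough that $K_n$ and $K_n^\nu$ agree asymptotically. In this section, we characterize the chains with this property.

**Definition 4.1** A coupling $\gamma$ is *linkable* if there are $m\ge1$ and $X$-valued random variables $\zeta_0,\dots,\zeta_m$ such that

$$\operatorname{law}(\zeta_{l-1},\zeta_l)\ll\gamma+\gamma^*\quad(1\le l\le m),\qquad\operatorname{law}(\zeta_0,\zeta_m)\ll\nu\otimes\nu.$$

The sequence $(\zeta_l)$ need not be Markovian. Duality for marginal problems turns this condition into a statement on null relations.

**Proposition 4.2** (An alternative) *A coupling $\gamma$ on a Polish space is linkable if and only if there is no null relation $E$ with $\gamma(E)=1$.*

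The main result of this section shows that such relations are the only obstruction. We order eigenvalues decreasingly and pad finite lists with zeros.

**Theorem 4.3** (Convergence of Gram matrices) *Let $(\xi_t)$ be an ergodic stationary Markov chain on a Polish space, with marginal $\nu$ and one-step law $\gamma$. Then the following statements are equivalent:*

(i) *The coupling $\gamma$ is linkable.*

(ii) *For every bounded measurable kernel, $n^{-1}\|K_n-K_n^\nu\|_{\rm HS}\to0$ almost surely.*

(iii) *For every bounded measurable kernel, the eigenvalue sequence of $K_n/n$ converges to $(\mu_i)$ in $\ell_2$ almost surely.*

If some $\gamma_m$ is not singular with respect to $\nu\otimes\nu$, as for Harris chains, then conditioning $(\xi_1,\dots,\xi_{m+1})$ on the absolutely continuous part shows that $\gamma$ is linkable. The converse is false.

*Example 4.4* (A walk with Cantor steps) Consider the random walk on $\mathbb R/\mathbb Z$ with steps $2\sum_ja_j3^{-j}$, where the $a_j$ are independent fair bits. It is ergodic, since the step law has no atoms. The law of a sum of $n$ steps is ergodic under $x\mapsto3x$ and has a nonzero first Fourier coefficient. Hence every $\gamma_n$ is singular.

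Now take independent pairs of fair bits $(a_j,b_j)$ with $\mathbb P(a_j=b_j)=2/3$. Then $a_j+b_j$ is uniform on $\{0,1,2\}$, so the two corresponding steps add up to a uniform variable. The walk is therefore linkable, and Theorem 4.3 applies.

## 5 Product Couplings and an Application to Gaussian Observations

Mercer couplings on Polish spaces are linkable by Lemma 2.2 and Proposition 4.2. The converse fails in general, as a chain on $[0,1]$ that either rests or restarts shows. In this section, we prove that it does hold for product laws.

**Theorem 5.1** (Mercer's theorem for product couplings) *For $j\ge1$, let $X_j$ be a Polish space with probability measure $\nu_j$, and let $\kappa_j\ll\nu_j\otimes\nu_j$ be a symmetric coupling. Put $X:=\prod_jX_j$, $\nu:=\bigotimes_j\nu_j$, and $\gamma:=\bigotimes_j\kappa_j$. Then $\gamma$ is Mercer if and only if it is linkable.*

By Lemma 2.3, the theorem also settles the case of nonsymmetric factors: $\gamma$ is then Mercer if and only if $\tilde\gamma=\bigotimes_j\tilde\kappa_j$ is linkable.

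For the Gaussian case, let $\nu$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. The jointly Gaussian couplings of $\nu$ are the measures $\gamma^R$ whose cross-covariance matrix $R$ is a contraction on $\ell_2$. The norm $\|R\|$ is the maximal correlation between linear functionals of the two observations.

**Theorem 5.2** (Mercer's theorem for Gaussian pairs) *The coupling $\gamma^R$ is Mercer if and only if $\|R\|<1$.*

In particular, (2) holds for the autoregression $\xi_{t+1}=r\xi_t+\sqrt{1-r^2}\,\eta_t$ with independent $\eta_t\sim\nu$ and $0<|r|<1$. Here $P$ is not compact and every $\gamma_n$ is singular. The following consequence can be stated without reference to eigenfunctions.

**Corollary 5.3** (Quadratic covariation is not a measurable kernel) *Let $W,W'$ be independent Brownian motions on $[0,1]$, and let $k$ be a Borel kernel on $C[0,1]$ with $k(W,W')=0$ almost surely. Then, for every $|r|<1$,*

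$$k\big(W,\,rW+\sqrt{1-r^2}\,W'\big)=0\qquad\text{almost surely.}$$

The quadratic covariation of this pair equals $r$. Consequently, no Borel function that computes it for $r=0$ and for one other $r\in(-1,1)$ is positive semidefinite, even after removing a null set of paths.

Finally, we ask whether the domain matters. Let $P$ be a transition on $X$. We call $S\subset X$ a *subdomain* if it has outer measure one for $\nu$ and for every $P(x,\cdot)$ with $x\in S$. The formulas $\nu^S(B\cap S):=\nu(B)$ and $P^S(x,B\cap S):=P(x,B)$ then define a probability measure and a transition on the trace $\sigma$-algebra. For measurable $C\subset X\times X$, they satisfy

$$\nu^S\otimes\nu^S(C\cap S^2)=\nu\otimes\nu(C),\qquad\gamma_n^S(C\cap S^2)=\gamma_n(C).\tag{3}$$

The chain on $S$ thus has the same statistics as the chain on $X$. However, $S$ may carry more kernels.

**Theorem 5.4** (The domain matters) *Assume CH. Let $\gamma=\gamma[P]$ be a symmetric coupling on a Polish space such that every $\gamma_n$, $n\ge1$, is singular with respect to $\nu\otimes\nu$. Then there are a subdomain $S$ and a null relation $E$ on $S$ with $\gamma^S(E)=1$.*

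Since CH is consistent with the usual axioms, Theorem 5.2 cannot be proved for general domains.

**Corollary 5.5** (Product couplings on general domains) *Let $\gamma$ be as in Theorem 5.1. If $\gamma_n\ll\nu\otimes\nu$ for some $n\ge 1$, then $\gamma^S$ is Mercer for every subdomain $S$. Under CH, the converse holds as well.*

For $R=\operatorname{diag}(r_j)$ with $|r_j|<1$, Kakutani's theorem [8] shows that $(\gamma^R)_n\ll\nu\otimes\nu$ if and only if $\sum_jr_j^{2n}<\infty$. Together with Theorem 5.2, this gives the three conditions stated in the introduction.

## 6 Proofs

The four subsections below contain the proofs for Sects. 2 to 5, in that order.

### 6.1 Proofs Related to Mercer Couplings

*Proof of Lemma 2.2* A null kernel $h$ is admissible by [15, Lemma 2.3]. Its integral operator is zero, so $h_\nu=0$. This proves necessity. Conversely, let $g$ be a measurable kernel that vanishes $\nu\otimes\nu$-almost everywhere, for example $g=k^\perp$. Then

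$$h(x,y):=\frac{g(x,y)^2}{(1+g(x,x))(1+g(y,y))}$$

is a null kernel with the same zeros as $g$. The remaining assertions follow. □

The feature map of a null kernel is in general not strongly measurable, so Bochner integrals are unavailable. We use weak integrals instead.

Fix a null kernel $h$ with RKHS $H$, and let $\Phi(x):=h(\cdot,x)$. Every $f\in H$ is measurable and satisfies $\|f\|_\infty\le\|f\|$. For a transition $Q$, there is thus a unique $Q\Phi(x)$ in the unit ball of $H$ with

$$\langle Q\Phi(x),f\rangle=\int f(y)\,Q(x,dy),\qquad f\in H.$$

Let $\mathcal S$ be the linear span of all maps $Q\Phi$.

**Lemma 6.1** (Transitions as operators) *Let $F,G\in\mathcal S$ and let $P$ be a transition.*

(i) *The function $\langle F(x),G(y)\rangle$ is bounded, measurable, and zero $\nu\otimes\nu$-almost everywhere. In particular,*

$$(F|G):=\int\langle F(x),G(x)\rangle\,d\nu(x)$$

*is a semi-inner product. We denote its seminorm by $|\cdot|$ and the associated Hilbert space by $\mathcal H$.*

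(ii) *The formula $\langle PF(x),f\rangle=\int\langle F(y),f\rangle P(x,dy)$, $f\in H$, defines a linear map on $\mathcal S$ with $P(Q\Phi)=(PQ)\Phi$. It induces a contraction on $\mathcal H$, and*

$$(F|PG)=\int\langle F(x),G(y)\rangle\,d\gamma[P](x,y),\tag{4}$$

$$|F|^2-|PF|^2=\int\|PF(x)-F(y)\|^2\,d\gamma[P](x,y).\tag{5}$$

(iii) *If $\gamma[P]$ is a coupling, then $P^*$ induces the adjoint of $P$ on $\mathcal H$.*

*Proof* The reproducing property gives

$$\langle Q\Phi(x),Q'\Phi(y)\rangle=\iint h(x',y')\,Q(x,dx')\,Q'(y,dy').$$

The right-hand side is measurable and takes values in $[0,1]$. Its $\nu\otimes\nu$-integral equals that of $h$, which is zero. This proves (i).

The identity $P(Q\Phi)=(PQ)\Phi$ follows from the definitions. Testing with $f=PF(x)$ yields $\|PF(x)\|^2\le\int\|F(y)\|^2P(x,dy)$, so $P$ is a contraction. Testing the definition of $PG(x)$ with $f=F(x)$ yields (4), and (5) follows by expanding the square. Finally, (iii) follows from (4). □

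For a coupling $\gamma=\gamma[P]$, Lemma 6.1 shows in particular that

$$\int h\,d\gamma_n=(\Phi|P^n\Phi),\qquad\int h\,d\tilde\gamma=|P\Phi|^2.\tag{6}$$

*Proof of Lemma 2.3* If $\tilde\gamma$ is Mercer, then (6) gives $P\Phi=0$ in $\mathcal H$ for every null kernel. Hence all $\gamma_n$, $n\ge1$, are Mercer.

Conversely, let $\gamma$ be Mercer, fix a null kernel $h$, and put $G:=P\Phi$. The function

$$\frac14\sum_{F,F'\in\{\Phi,G\}}\langle F(x),F'(y)\rangle^2$$

is the kernel of the feature map $\frac12(\Phi\otimes\Phi+G\otimes G)$. It is a null kernel by Lemma 6.1. Hence $\langle G(x),\Phi(y)\rangle=0$ holds $\gamma$-almost surely, and (4) gives $|P\Phi|^2=(G|P\Phi)=0$. By (6), $\tilde\gamma$ is Mercer. □

### 6.2 Proofs Related to General Domains

*Proof of Theorem 3.1* For every null kernel, the assumption gives $(\Phi|(P^*P)^m\Phi)=0$. Since $P^*P$ is a positive operator on $\mathcal H$, the spectral theorem yields $P^*P\Phi=0$. Hence $P\Phi=0$, and $\gamma$ is Mercer by (6).

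Now let $\sum s_n^p<\infty$ and $4m\ge p$. Then $(P^*P)^m$ is a Hilbert–Schmidt operator on $L_2(\nu)$, so it is the integral operator of some $g\in L_2(\nu\otimes\nu)$. The measures $(\tilde\gamma)_m$ and $g\,d(\nu\otimes\nu)$ agree on rectangles and hence coincide. □

*Proof of Theorem 3.3* For each $\eta>0$, we have $a_{2^D}\ge2^{-\eta D}$ for infinitely many $D$, since otherwise $a_n=O(n^{-\eta})$. Starting with $D_0:=0$, we can therefore choose integers $D_j\ge2D_{j-1}$ such that $d_j:=D_j-D_{j-1}$ and $\varepsilon_j:=a_{2^{D_j}}$ satisfy

$$\varepsilon_j\ge2^{-D_j/(8j)},\qquad(3d_j+3)^j\le2^{d_j/2-1}.$$

Put $m_j:=\lceil2(d_j+1)\varepsilon_j^{-2}\rceil$. Since $D_j\le2d_j$, we obtain

$$m_j^{\,j}\le(3d_j+3)^j\,2^{D_j/4}\le2^{d_j-1}.\tag{7}$$

As for random Cayley graphs [2], draw $m_j$ independent uniform points from $X_j:=\mathbb F_2^{d_j}$, and let $\sigma_j$ be their empirical measure. By Hoeffding's inequality, the probability that $|\hat\sigma_j(\chi)|>\varepsilon_j$ for some nontrivial character $\chi$ is at most $2^{d_j+1}e^{-m_j\varepsilon_j^2/2}<1$. We fix $\sigma_j$ for which this does not happen.

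Let $X:=\prod X_j$, $\sigma:=\bigotimes\sigma_j$, and $P(x,\cdot):=\delta_x*\sigma$. The coupling $\gamma[P]$ is symmetric, and its canonical correlations are the numbers $|\hat\sigma(\chi)|$, $\chi\ne1$, in decreasing order. All but $2^{D_{j-1}}-1$ nontrivial characters involve a factor $X_i$ with $i\ge j$, and these satisfy $|\hat\sigma(\chi)|\le\varepsilon_i\le\varepsilon_j$. Consequently, $s_n\le\varepsilon_j\le a_n$ for $2^{D_{j-1}}\le n\le2^{D_j}$.

Let $C$ be the support of $\sigma$. By (7), the $n$-fold sumset of $C$ projects onto at most half of $X_j$ for each $j\ge n$. It is therefore a compact null set. Hence the subgroup $\Gamma$ generated by $C$ is a $\sigma$-compact null set, and $E:=\{(x,y):x-y\in\Gamma\}$ has the required properties. □

### 6.3 Proofs Related to Markov Chains

*Proof of Proposition 4.2* Put $\bar\gamma:=(\gamma+\gamma^*)/2$. A null relation $E$ with $\gamma(E)=1$ also satisfies $\bar\gamma(E)=1$. If $\zeta_0,\dots,\zeta_m$ were as in Definition 4.1, transitivity would give $(\zeta_0,\zeta_m)\in E$ almost surely, which is impossible.

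Conversely, assume that $\gamma$ is not linkable. Let $B_m\subset(X^2)^{m+1}$ be the closed set of all tuples

$$\big((x_0,x_1),\dots,(x_{m-1},x_m),(x_0,x_m)\big).$$

Every probability measure with marginals $\bar\gamma,\dots,\bar\gamma,\nu\otimes\nu$ vanishes on $B_m$, since otherwise conditioning on $B_m$ would show that $\gamma$ is linkable. Theorem A.1 thus provides a $\bar\gamma$-null set $N_m$ and a $\nu\otimes\nu$-null set $N_m'$ with the following property: if no step of a path $x_0,\dots,x_m$ lies in $N_m$, then $(x_0,x_m)\in N_m'$.

By inner regularity, there is a symmetric $\sigma$-compact set $C\subset X^2$ with $\bar\gamma(C)=1$ that avoids all $N_m$. Let $E$ be the set of endpoint pairs of paths of positive length with all steps in $C$. Then $E$ is $\sigma$-compact, symmetric, and transitive, and $C\subset E\subset\bigcup_mN_m'$. □

*Proof of Theorem 4.3* (i) ⇒ (ii) We may assume $|k|\le1$, so that $h:=(k^\perp)^2$ is a null kernel. Put

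$$F_m:=2^{-m}\sum_{0\le t<2^m}P^t\Phi.$$

Then $\|F_m(x)\|\le1$ and $|F_m-PF_m|\le2^{1-m}$. By (4),

$$\int\|F_m(x)-F_m(y)\|^2\,d\gamma=2(F_m|F_m-PF_m)\le2^{2-m}.$$

Hence $E:=\{(x,y):\|F_m(x)-F_m(y)\|\to0\}$ is a measurable equivalence relation with $\gamma(E)=1$. The set $B:=\{x:\|F_m(x)\|\to0\}$ is a union of its classes, so ergodicity gives $\nu(B)\in\{0,1\}$.

By Lemma 6.1(i), we have $\|F_m(x)-F_m(y)\|\ge\|F_m(x)\|$ for $\nu\otimes\nu$-almost all $(x,y)$. If $\nu(B)=0$, then $E$ is therefore a null relation, contrary to Proposition 4.2. Thus $\nu(B)=1$, and $|F_m|\to0$ by dominated convergence.

For $2^{m-1}<n\le2^m$, (6) and $h\ge0$ now give

$$\frac1{n^2}\,\mathbb E\|K_n-K_n^\nu\|_{\rm HS}^2\le\frac2n\sum_{0\le t<n}(\Phi|P^t\Phi)\le4(\Phi|F_m)\longrightarrow0.$$

Moreover, $\|K_n-K_n^\nu\|_{\rm HS}=\|\sum_{t\le n}\Phi(\xi_t)\|$ is a subadditive process. Kingman's theorem [11] shows that the convergence is almost sure.

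(ii) ⇒ (iii) Let $\Psi$ be the canonical feature map of $k_\nu$. It is bounded and takes values in a separable Hilbert space. By the ergodic theorem, $n^{-1}\sum_{t\le n}\Psi(\xi_t)\otimes\Psi(\xi_t)$ converges almost surely in Hilbert–Schmidt norm to $\int\Psi\otimes\Psi\,d\nu$. The nonzero eigenvalues of these operators are those of $K_n^\nu/n$ and the $\mu_i$, respectively. It remains to apply the Hoffman–Wielandt inequality to this convergence and to (ii).

(iii) ⇒ (i) If $\gamma$ is not linkable, take $E$ from Proposition 4.2 and put $k:=\mathbf 1_E$. Almost surely, $K_n/n$ has the eigenvalue one for every $n$, whereas the integral operator is zero. □

### 6.4 Proofs Related to Product Couplings

The next proof uses commuting resampling projections, as in [7, 16]. Its second step adapts the category argument that excludes nonprincipal ultrafilters with the Baire property, see [4].

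*Proof of Theorem 5.1* We have already seen that Mercer couplings are linkable. Conversely, let $h$ be a null kernel with $\int h\,d\gamma>0$. By Proposition 4.2, it suffices to construct a null relation of full $\gamma$-measure.

Write $\kappa_j=\gamma[P_j]$. For $A\subset\mathbb N$, we define two transitions that leave the coordinates outside $A$ unchanged. The transition $P_A$ moves each coordinate $j\in A$ independently according to $P_j$, and $M_A$ resamples it independently from $\nu_j$. We may take $P=P_{\mathbb N}$.

All these transitions commute and have symmetric couplings. Moreover, $M_AM_B=M_{A\cup B}$ for all $A,B$, and $P_AP_B=P_{A\cup B}$ for disjoint $A,B$. In particular, the $M_A$ are commuting orthogonal projections on $\mathcal H$.

Put $A_{>n}:=\{j\in A:j>n\}$. The projections $M_{A_{>n}}$ increase with $n$ and hence converge strongly to a projection $L_A$. We have $L_AL_B=L_{A\cup B}$, and $L_A$ is unaffected by finite changes of $A$.

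*Step 1: A vector annihilated by $L_{\mathbb N}$.* Let $F:=P\Phi$. Since $(\Phi|F)>0$ and $|F|^2=(\Phi|PF)$, we have $\delta:=|PF|>0$. The coupling of $P^2M_{\mathbb N_{>n}}$ is absolutely continuous in the first $n$ coordinates and independent in the others. Consequently,

$$|M_{\mathbb N_{>n}}F|^2=\int h\,d\gamma[P^2M_{\mathbb N_{>n}}]=0,$$

and hence $L_{\mathbb N}F=0$.

*Step 2: For each $q\ge3$, there is a partition $A_1,\dots,A_q$ of $\mathbb N$ with $L_{A_l}F=0$ for all $l$.* Let $w(A,x,y)\in X$ agree with $y$ on $A$ and with $x$ elsewhere. This map is measurable on $2^{\mathbb N}\times X\times X$, and

$$|M_AF|^2=\iint\big\langle F(x),F(w(A,x,y))\big\rangle\,d\nu(x)\,d\nu(y).$$

By Fubini's theorem and passage to the limit, $u(A):=|L_AF|^2$ is a Borel function on $2^{\mathbb N}$. It is invariant under finite changes. By Theorem A.2, it equals a constant $c$ on a comeager set.

For a nonempty proper subset $J\subset\{1,\dots,q\}$, the map $\omega\mapsto\{j:\omega_j\in J\}$ from $\{1,\dots,q\}^{\mathbb N}$ to $2^{\mathbb N}$ is continuous and open. Preimages of comeager sets under it are thus comeager. Since $q\ge3$, Baire's theorem yields a partition with

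$$u(A_l)=u(A_1\cup A_l)=c,\qquad l=1,\dots,q.$$

The projection $L_{A_1\cup A_l}$ is dominated by both $L_{A_1}$ and $L_{A_l}$. Equality of the norms therefore implies

$$L_{A_l}F=L_{A_1\cup A_l}F=L_{A_1}F.$$

This common vector is fixed by every $L_{A_l}$. It hence equals $L_{A_q}\cdots L_{A_1}F=L_{\mathbb N}F=0$.

*Step 3: A block on which almost no norm is lost.* Fix $n\ge1$ and apply Step 2 with $q\ge2^{n+2}\delta^{-2}$. Put

$$B_l:=(A_l)_{>n},\qquad F^0:=F,\qquad F^l:=P_{B_l}F^{l-1}.$$

Since $PF=P_{\{1,\dots,n\}}F^q$, we have $1\ge|F^0|\ge\dots\ge|F^q|\ge\delta$. Choose $l$ with $|F^{l-1}|^2-|F^l|^2\le1/q$, and write $B:=B_l$. Since $M_B\le L_{A_l}$, we have $M_BF=0$. By commutativity, $M_BF^{l-1}=0$.

We now freeze the coordinates outside $B$. Write $x=(v,z)$, where $v$ collects the coordinates in $B$. Let $\nu_B$ and $\kappa_B$ be the corresponding partial products, and define

$$a(z):=\int\|F^{l-1}(v,z)\|^2\,d\nu_B(v),\qquad b(z):=\int\|F^l(v,z)-F^{l-1}(v',z)\|^2\,d\kappa_B(v,v').$$

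The function $a$ is at most one and has mean at least $\delta^2$. Hence $a\ge\delta^2/2$ with probability at least $\delta^2/2$. By (5), the mean of $b$ is at most $1/q$, so $b>2^{-n}$ with probability at most $\delta^2/4$. Finally, $M_BF^{l-1}$ depends only on $z$ and vanishes almost surely.

We can thus fix a $z$ at which $a\ge\delta^2/2$, $b\le2^{-n}$, and $M_BF^{l-1}=0$. Put $U_n(x):=F^{l-1}(x_B,z)$ and $V_n(x):=F^l(x_B,z)$. These maps take values in the unit ball of $H$, have measurable inner products, and depend only on the coordinates $j>n$. They satisfy

$$\int\|V_n(x)-U_n(y)\|^2\,d\gamma(x,y)\le2^{-n},\tag{8}$$

$$\int\|U_n\|^2\,d\nu\ge\frac{\delta^2}2,\qquad\int\langle f,U_n\rangle\,d\nu=0\quad(f\in H).\tag{9}$$

*Step 4: The null relation.* Let $E$ consist of the pairs $(x,y)$ for which

$$\|U_n(x)-U_n(y)\|+\|V_n(x)-V_n(y)\|\to0$$

or

$$\|V_n(x)-U_n(y)\|+\|U_n(x)-V_n(y)\|\to0.$$

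This is a measurable equivalence relation. By (8) and the symmetry of $\gamma$, the second alternative holds $\gamma$-almost surely.

Let $(W_n)$ be either $(U_n)$ or $(V_n)$. By (9),

$$\iint\|W_n(x)-U_n(y)\|^2\,d\nu(x)\,d\nu(y)\ge\frac{\delta^2}2.$$

By dominated convergence, the event $\{\|W_n(x)-U_n(y)\|\to0\}$ does not have full $\nu\otimes\nu$-measure. It is a tail event of the independent pairs $(x_j,y_j)$, so it has measure zero. The two such events cover $E$, which is therefore a null relation. □

*Proof of Theorem 5.2* Let $\|R\|<1$. Choose $m\ge2$ so large that $r:=\sqrt{\cos(\pi/(2m))}\ge\|R\|$. For independent $\eta,\eta'\sim\nu$, put

$$\zeta_l:=\cos\Big(\frac{l\pi}{2m}\Big)\eta+\sin\Big(\frac{l\pi}{2m}\Big)\eta',\qquad l=0,\dots,m.$$

Consecutive pairs have law $\gamma^{r^2I}$, and the endpoints are independent. By Theorem 5.1, $\gamma^{r^2I}$ is Mercer.

Let $Q$ and $Q'$ be transitions for $\gamma^{R/r}$ and $\gamma^{rI}$, respectively. Then $\gamma^R=\gamma[QQ']$. For every null kernel $h$, Lemma 6.1 and (6) give

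$$\int h\,d\gamma^R=(\Phi|QQ'\Phi)\le|Q'\Phi|=\Big(\int h\,d\gamma^{r^2I}\Big)^{1/2}=0.$$

Now let $\|R\|=1$ and $\gamma:=\gamma^R$. Then $\tilde\gamma$ is Gaussian, and its cross-covariance $T$ is a positive operator of norm one. Choose finitely supported unit vectors $u_n\in\ell_2$ with $\langle Tu_n,u_n\rangle\ge1-2^{-n}$, and consider the Borel equivalence relation

$$E:=\{(x,y):n\langle u_n,x-y\rangle\to0\}.$$

Under $\tilde\gamma$, the variances of $n\langle u_n,x-y\rangle$ are summable, so $\tilde\gamma(E)=1$. Under $\nu\otimes\nu$, these variables have law $N(0,2n^2)$, so Fatou's lemma gives $\nu\otimes\nu(E)=0$. By Lemmas 2.2 and 2.3, $\gamma$ is not Mercer. □

*Proof of Corollary 5.3* The Lévy–Ciesielski coefficients identify the paths starting at zero with a Borel subset of $\mathbb R^{\mathbb N}$ of full measure. Transport $k$ to this set and extend it by zero. The two pairs in the corollary then have laws $\nu\otimes\nu$ and $\gamma^{rI}$, so Theorem 5.2 and Lemma 2.2 apply. □

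*Proof of Theorem 5.4* The measure $\nu$ has no atoms, since for an atom $x$ the restriction of $\gamma$ to $\{x\}\times X$ would be nonzero and absolutely continuous. We can therefore choose a symmetric Borel set $Z$ containing the diagonal with $\nu\otimes\nu(Z)=0$ and $\gamma_n(Z)=1$ for all $n$. For $a,b\ge0$, define

$$p_{ab}(x,y):=\big(P^a(x,\cdot)\otimes P^b(y,\cdot)\big)(Z).$$

Write $x\sim y$ if all these numbers equal one, and $x\perp y$ if they all vanish. Both relations are symmetric. Since $\int p_{ab}(x',y)P(x,dx')=p_{a+1,b}(x,y)$, we have:

(∗) If $x\sim y$, then $x'\sim y$ for $P(x,\cdot)$-almost all $x'$. The same holds for $\perp$.

Let $X'$ be the Borel set of points $x$ such that $x\sim x$, and $x\perp y$ for $\nu$-almost all $y$. Symmetry of $\gamma$ gives $\int p_{ab}(x,x)\,d\nu=\gamma_{a+b}(Z)=1$, while $\int p_{ab}\,d(\nu\otimes\nu)=0$. Hence $\nu(X')=1$. The set

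$$X'':=\{x:P^n(x,X')=1\text{ for all }n\ge0\}$$

also has full measure, and $P(x,X'')=1$ for $x\in X''$.

Consider the pairs $(i,B)$, where $i$ is a countable ordinal or the symbol $*$, and $B\subset X$ is Borel. By CH, we can list them as $(i_\alpha,B_\alpha)_{\alpha<\omega_1}$ so that each occurs cofinally often. We recursively choose points $x_\alpha\in X''$ and labels $c_\alpha$ such that

$$x_\alpha\sim x_\beta\ \text{ if }c_\alpha=c_\beta,\qquad x_\alpha\perp x_\beta\ \text{ if }c_\alpha\ne c_\beta.\tag{10}$$

If $i_\alpha$ is an ordinal below $\alpha$, put $\lambda:=P(x_{i_\alpha},\cdot)$ and $c_\alpha:=c_{i_\alpha}$. Otherwise, put $\lambda:=\nu$ and take a new label $c_\alpha$. Only countably many points have been chosen so far. By (∗) in the first case, and by the definition of $X'$ in the second, $\lambda$-almost every choice of $x_\alpha$ lies in $X''$ and preserves (10). We make such a choice, with $x_\alpha\in B_\alpha$ whenever $\lambda(B_\alpha)>0$.

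The set $S:=\{x_\alpha:\alpha<\omega_1\}$ meets every Borel set that has positive measure for $\nu$ or for some $P(x_\alpha,\cdot)$. It is therefore a subdomain. Since $p_{00}=\mathbf 1_Z$, (10) shows that $(x_\alpha,x_\beta)\in Z$ exactly when $c_\alpha=c_\beta$. Hence $E:=Z\cap S^2$ is a measurable equivalence relation on $S$. By (3), it is null and has full $\gamma^S$-measure. □

*Proof of Corollary 5.5* If $\gamma_n\ll\nu\otimes\nu$, then $(\tilde\gamma)_n=\gamma_{2n}\ll\nu\otimes\nu$. By (3), this remains true on every subdomain, so Theorem 3.1 applies. Otherwise, Kakutani's dichotomy [8] shows that each of the product measures $\gamma_n$ is singular, and Theorem 5.4 applies. □

## Appendix: Two Results on Polish Spaces

The first result is a consequence of Kellerer's duality theorem [10]. For this formulation, see [3, Proposition 2.1].

**Theorem A.1** *Let $\lambda_1,\dots,\lambda_n$ be Borel probability measures on Polish spaces $Y_1,\dots,Y_n$. Let $B\subset\prod_iY_i$ be a Borel set that is null for every probability measure with these marginals. Then there are $\lambda_i$-null sets $N_i$ such that every $y\in B$ satisfies $y_i\in N_i$ for some $i$.*

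The second result is the topological zero–one law [9, Theorem 8.47], applied to the sets $\{u\le t\}$ with rational $t$.

**Theorem A.2** *A Borel function $u:2^{\mathbb N}\to[0,1]$ that is invariant under changes of finitely many coordinates is constant on a comeager set.*
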